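# The Cost of Accurate Polynomial Evaluation Across Orders of Magnitude

Claude

*Autonomous unpublished manuscript*

## Abstract

A calculation that keeps a fixed number of significant digits can fail badly when its inputs differ greatly in size. This paper asks how much time it takes to avoid such failures. We use the rounded arithmetic of Demmel, Dumitriu and Holtz, in which one finite branching program must attain arbitrarily small relative error as the precision grows. For every polynomial that has such a program on $\mathbb R^n$, we characterize its least depth, up to polynomial factors, by exact circuits for the dominant parts of the polynomial.

We prove that, without division, accuracy can be exponentially expensive. Some integer polynomials in $n$ variables have polynomial-size division-free circuits and can be evaluated accurately, but only in $2^{\Omega(n)}$ steps. With division, polynomial time and polynomially many guard bits match the error bound of term-by-term summation. This holds for integer circuits of polynomial size and formal degree whose Newton polytope is given by efficiently separable inequalities with small integer coefficients. Whether division always suffices is equivalent to an existing question on the degeneration of arithmetic circuits.

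## 1. Introduction

Davis (1999) examined whether back of the envelope calculation deserves its reputation for speed. He showed that order of magnitude comparisons of distances can be solved in polynomial time, although exact comparisons are intractable. He also cautioned that lowering precision often makes reasoning slower, and he called for the analysis of techniques for computing with quantities of very different sizes.

We take up this question for numerical calculation. Suppose that a polynomial can be evaluated quickly in exact arithmetic. Suppose also that it can be evaluated with small relative error in rounded arithmetic, whatever the sizes of the inputs. Can both be done at once?

The problem of finding algorithms that are both accurate and efficient was put forward by Demmel (2002). Demmel, Dumitriu and Holtz (2006) formalized the model and studied the existence of accurate algorithms. Demmel, Dumitriu, Holtz and Koev (2008) survey fast algorithms for particular problems, along with problems that have no accurate algorithm at all. Exponential lower bounds are known for circuits with no subtraction or division (Valiant, 1980; Jerrum and Snir, 1982), and division can make subtraction-free circuits exponentially smaller (Fomin, Grigoriev and Koshevoy, 2016). These bounds do not apply to accurate programs, which may subtract and branch. We know of no earlier superpolynomial lower bound in that model for a polynomial that has an accurate program.

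Our results are as follows.

1. The least time needed to evaluate a polynomial accurately on $\mathbb R^n$, when this is possible, is determined up to polynomial factors by its *dominant parts*. These are what remains after the polynomial is written in the distances between the absolute values of its inputs and the negligible terms are dropped. Without division, the cost is that of their dimensionally consistent circuits. With division, it is that of their ordinary circuits. Time here is the depth of a computation tree. (Section 5)

2. Without division, accurate evaluation of the generating polynomial of domino tilings of an $m\times m$ board takes $2^{\Omega(m)}$ steps, although this polynomial is a determinant. Other polynomials with small circuits, in $n$ variables, take $2^{\Theta(n)}$ steps. These bounds use no complexity assumption. (Section 6)

3. With division, one uniform polynomial-time algorithm evaluates any integer circuit of polynomial formal degree, provided that its Newton polytope has an efficiently separable description with small coefficients. Given polynomially many guard bits, it matches the error bound of term-by-term summation. It is accurate on the polynomials in (2). (Section 7.1)

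4. With division, accuracy costs only a polynomial in the size and degree for all accurately computable polynomials if and only if dominant parts of small circuits of low degree always have small circuits. (Section 7.2)

Section 2 gives examples, and Sections 3 and 4 give the definitions. All proofs are collected in the appendix.

## 2. Examples

**Example 1:** The formulas $2xy$ and $(x+y)^2-x^2-y^2$ agree in exact arithmetic. The second is useless in rounded arithmetic when $y$ is much smaller than $x$. Dimensional analysis predicts this. The product $xy$ makes sense when $x$ is a length and $y$ is a time, but the sum $x+y$ does not.

**Example 2:** The formula $x^2-2xy+y^2$ is useless when $x$ and $y$ are much closer to each other than to $0$. Here the remedy is to compute the distance $|x-y|$ first, and to express the answer in terms of it.

**Example 3:** Attach a weight $x_e\ge0$ to each pair $e$ of adjacent squares of an $m\times m$ board, with $m$ even. Let
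$$\mathrm{Dom}_m(x)=\sum_M\ \prod_{e\in M}x_e ,$$
where $M$ ranges over the domino tilings. Adding up the terms is accurate but slow. Kasteleyn's (1961) method expresses the sum as a determinant, which has a polynomial-size circuit without division (Mahajan and Vinay, 1997). That circuit relies on cancellation, and the quantities that cancel can be arbitrarily larger than the answer.

We will see that the first two examples contain all the obstacles to fast accurate evaluation without division, and that in the third the obstacle cannot be overcome.

## 3. Rounded arithmetic

**Definition 1:** A *program* is a finite computation tree with exact real inputs $x_1,\dots,x_n$. An operand is $0$, an input, an earlier result, or the negative of one of these. A step does one of the following:

- It adds or multiplies two operands, or loads a real constant. The result is the true value times $1+\delta$, for a rounding error $\delta$.
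- It compares two operands exactly and branches.

Each leaf returns an operand. A program *with division* may also form rounded quotients. The *time* of a program is its depth. An *$\epsilon$-run* is an execution in which the errors, otherwise arbitrary, satisfy $|\delta|\le\epsilon$.

**Definition 2:** A program is *accurate* for a polynomial $p$ on $D\subseteq\mathbb R^n$ if for every $\eta>0$ there is an $\epsilon>0$ with the following property. Every $\epsilon$-run on every $x\in D$ avoids division by zero and returns a value within $\eta|p(x)|$ of $p(x)$.

This is the definition of Demmel, Dumitriu and Holtz (2006). Their classical arithmetic has neither division nor constants. Allowing constants only strengthens our lower bounds.

One program must serve for every $\eta$. Our lower bounds do not concern programs that are redesigned for each $\eta$, or programs that inspect the bits of a floating-point number.

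A *circuit* is an exact computation without branches. Real constants and negation are free, and the size is the number of arithmetic gates. We write $x^\alpha=\prod_i x_i^{\alpha_i}$, and $c\circ x$ for the coordinatewise product. For $p=\sum c_\alpha x^\alpha$, put
$$\hat p(x)=\sum_\alpha|c_\alpha x^\alpha| .$$
Summing $p$ term by term has error at most $C_p\,\epsilon\,\hat p(x)$, where $C_p$ depends only on $p$.

## 4. Distances, dominant parts and dimensions

A *chamber* $\sigma$ is a closed region obtained by fixing the signs of the inputs and the order of their absolute values. The *gaps* $g_1,\dots,g_n\ge0$ are the distances between neighbors in the sorted list of $0,|x_1|,\dots,|x_n|$. They are linear coordinates on the chamber. Let $p^\sigma(g)$ be $p$ written in these coordinates.

**Lemma 1:** If $p$ has an accurate program on $\sigma$, with or without division, then $q=p^\sigma$ satisfies $\hat q(g)\le\kappa|q(g)|$ for some constant $\kappa$ and all $g\ge0$.

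Thus the order of magnitude of $p$ is that of the largest term of $q$. A cluster tree in the sense of Davis records comparisons between single distances. To find the largest term we must compare products of distances.

**Definition 3:** Let $q\ne0$ have exponent set $A$. The convex hull of $A$ is the *Newton polytope* of $q$. A *face* is the set $F$ of points of $A$ at which some linear function $w\cdot\alpha$ is largest. The sum $q_F$ of the corresponding terms is a *dominant part* of $q$. Let $V_F$ be the linear span of the differences of elements of $F$.

If $g_i$ has order $t^{w_i}$ for very large $t$, then $q_F$ consists of the terms that are not negligible. Taking $w=0$ shows that $q$ is itself a dominant part.

**Definition 4:** A circuit for $q_F$ is *consistent* if its nodes can be given *dimensions* in the group $\mathbb Z^n/(\mathbb Z^n\cap V_F)$ as follows.

- The $i$th variable has the class of the $i$th unit vector, and constants have dimension $0$.
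- Multiplication adds dimensions, and division subtracts them.
- The two operands of an addition have the same dimension, which is also that of the result.

This is dimensional analysis with as many independent units as $q_F$ permits.

Let $H(r)$ be the least size of a consistent division-free circuit for $r$. Let $L(r)$ be the least size of any division-free circuit for $r$.

## 5. The cost of accuracy

Let $D$ be a union of chambers, such as $\mathbb R^n$ or the nonnegative orthant. Let $H^*$ and $L^*$ be the largest values of $H(r)$ and $L(r)$ over the dominant parts $r$ of the polynomials $p^\sigma$, for $\sigma\subseteq D$.

**Theorem 1:** Let $p\ne0$ have degree at most $d$, where $d\ge2$, and suppose that it has an accurate program on $D$. Let $T$ and $T_\div$ be the least times of accurate programs without and with division. Then
$$H^*-O(n^2)\ \le\ T\ \le\ O(nH^*)+\mathrm{poly}(n,\log d),$$
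$$\Omega(L^*/d^2)-O(n^2)\ \le\ T_\div\ \le\ O(nL^*)+\mathrm{poly}(n,\log d).$$

Dominant terms were already central to Demmel, Dumitriu and Holtz (2006, Theorems 4.44 and 4.46). They related the existence of an accurate algorithm for $p$ to the existence of accurate algorithms for its dominant terms, with necessity proved for algorithms that do not branch. Theorem 1 concerns running time, allows branching in both directions, and reduces the question to exact circuits.

The lower bounds rest on one observation. Replacing each result by its leading term, as an order of magnitude reasoner would, is a permissible way to round. A program rounded in this way becomes a consistent circuit for a dominant part.

For the upper bounds we must find the large terms in a time independent of the sizes of the inputs. We use the method of Frank and Tardos (1987), applied to logarithms.

**Lemma 2:** There is a division-free procedure locate$(g,N)$ with the following property. For $g>0$ and $0<\epsilon\le1/2$, any $\epsilon$-run finds an integer vector $\bar w$ for which there is a real vector $\tilde w$ satisfying
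$$\|\tilde w-\log g\|_\infty\le2^B\epsilon,\qquad \operatorname{sign}(b\cdot\bar w)=\operatorname{sign}(b\cdot\tilde w)\quad\text{for all } b\in\mathbb Z^n \text{ with } \|b\|_1\le N .$$
Both $B$ and the running time, including all work on integers, are polynomial in $n$ and $\log N$.

The program does not know the precision, so it cannot tell which terms are negligible. It therefore computes a chain of finer and finer approximations, and accepts the finest one that agrees with all the coarser ones.

```
procedure evaluate(x)
  sort 0, |x_1|, ..., |x_n|, and compute the gaps g;
  q := p^σ with the zero gaps set to 0;  delete those variables;
  if q = 0 then return 0;
  C := the sum of the absolute values of the coefficients of q;
  w := locate(g, 2d);
  for j = 0, 1, ... while possible do
     α_j := an exponent of q maximizing w·α among those
            outside the affine span of α_0, ..., α_(j-1);
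     F_j := the exponents of q in the affine span of α_0, ..., α_j;
     if F_j is a face then
        y_j := the rounded value at g of a consistent circuit for q_(F_j)
  endfor;
  return the last y_j such that |y_j - y_i| ≤ 2C g^(α_(i+1))
         for every earlier y_i
end evaluate.
```

The exponents $\alpha_j$ and the circuits depend only on the branch taken, so they are built into the tree. Theorem 1 does not assert that this tree can be constructed efficiently, and it gives no bound on the precision needed. Section 7.1 supplies both under an additional hypothesis.

## 6. Exponential lower bounds without division

**Theorem 2:**

(a) Every division-free program that is accurate for $\mathrm{Dom}_m$ on the nonnegative orthant takes time $2^{\Omega(m)}$.

(b) For infinitely many $n$ there is an integer polynomial in $n$ variables, of degree at most $n$, with the following properties. It has a division-free circuit of size $\mathrm{poly}(n)$ whose only constant is $1$. It has division-free programs that are accurate on all of $\mathbb R^n$. The least time of such a program is $2^{\Theta(n)}$.

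Allowing further rounded polynomial operations, each with at most $k$ terms and degree at most $k$, reduces these lower bounds by at most a factor $O(k^2)$. With division, both families have accurate programs of polynomial time.

In particular, neither fused multiply-add nor accurate dot products of polynomial length remove the exponential cost.

The proof adapts the counting argument of Valiant (1980) and Jerrum and Snir (1982). Those authors exclude cancellation by hypothesis. Here cancellation is allowed, and dimensional consistency supplies the restriction that the argument needs.

## 7. Calculation with division

### 7.1 A polynomial-time algorithm

An *integer circuit* is a division-free circuit whose only constant is $1$. Its *formal degree* is computed by giving the variables and the constant degree $1$, taking maxima at additions, and adding at multiplications.

**Theorem 3:** Let $p\neq0$ be given by an integer circuit with $n$ variables, size $s$ and formal degree at most $d$. Let its Newton polytope be defined by inequalities $a\cdot\alpha\le b$ with integer coefficients, where $\|a\|_\infty\le W$ and $|b|\le Wd$. Suppose that a separation routine is given, which finds a violated inequality for any rational point outside the polytope.

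There are a uniform algorithm with division and a bound $B=\mathrm{poly}(n,s,d,W)$ such that, for all $x\in\mathbb R^n$ and $0<\epsilon\le2^{-B}$, every $\epsilon$-run returns $y$ with
$$|y-p(x)|\le2^B\epsilon\,\hat p(x).$$
The numbers of rounded operations, bit operations and calls to the routine are all $\mathrm{poly}(n,s,d,W)$.

If $p$ has nonnegative coefficients and $x\ge0$, this is a bound on the relative error. The number of guard bits does not depend on $x$.

The algorithm writes the inputs as monomials in scale factors $t_i\le1$. After division by its largest monomial, $p$ becomes a polynomial $Q(t)$ of low degree. We evaluate $Q$ at points where all quantities have moderate size, and extrapolate back.

```
procedure rescale(x)            /* for x > 0 */
  find α*, b_1, ..., b_m, λ_1, ..., λ_m as in Lemma 7 of the appendix;
  t_i := x^(-λ_i) for i = 1, ..., m;
  let X(u) be the vector with X_j(u) = Π_i u_i^(-b_ij);
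  E := 4 n² W d;
  for k = 1, ..., E+1 do
     u := (t_1 + k, ..., t_m + k);
     Q_k := p(X(u)) / X(u)^α*   /* using the given circuit */
  endfor;
  return X(t)^α* · Σ_k (-1)^(k+1) binomial(E+1, k) Q_k
end rescale.
```

Interpolation was used by Grochow, Mulmuley and Qiao (2016) to extract a single dominant part exactly, when the face has a description with small coefficients. Straszak and Vishnoi (2019) use the same parameter $W$ to bound the complexity of maximum entropy distributions.

Here are two applications. The polytopes and their separation routines are described by Schrijver (2003), and in both cases $W=1$.

- Let $p$ generate the perfect matchings of a graph embedded in an orientable surface of fixed genus $h$. Then $2^hp$ is a signed sum of $4^h$ Pfaffians (Tesler, 2000), which have suitable circuits (Mahajan, Subramanya and Vinay, 2004). The Newton polytope is the perfect matching polytope.
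- Let $p=\det(x_1A_1+\dots+x_nA_n)\neq0$, with positive semidefinite integer matrices $A_i$. By the Cauchy–Binet formula and Rado's theorem, the coefficients are nonnegative and the Newton polytope is the base polytope of $S\mapsto\operatorname{rank}\sum_{i\in S}A_i$.

Both can therefore be evaluated with small relative error for all $x\ge0$, in polynomial time and with polynomially many guard bits.

### 7.2 The general case

**Theorem 4:** The following statements about real polynomials with $n$ variables, degree at most $d$, and division-free circuits of size $s$ are equivalent.

i. Every such polynomial that has an accurate program on $\mathbb R^n$ has one with division of time $\mathrm{poly}(n,s,d)$.

ii. Every dominant part of every such polynomial has a division-free circuit of size $\mathrm{poly}(n,s,d)$.

Statement (ii) is the real form of the question, studied by Grochow, Mulmuley and Qiao (2016), whether the class VP is closed under Newton degeneration. They show that these degenerations lie in VNP. A counterexample to (i) would therefore separate VP from VNP. We do not settle (ii).

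## 8. Conclusions

In this model, the time needed for accurate calculation is governed by order of magnitude reasoning. Up to polynomial factors, nothing improves on measuring the distances between the inputs, dropping the negligible terms, and evaluating what remains in a dimensionally consistent way.

Without division, this can be exponentially slower than exact calculation. Division allows a change to dimensionless variables, and it restores polynomial time under the hypotheses of Theorem 3. The remaining question about time is, by Theorem 4, a question about exact circuits alone.

## Appendix A. Proofs

We use standard facts on linear programming and Hermite normal forms from Schrijver (1986).

### Proof of Lemma 1

Take the $\epsilon$ that corresponds to $\eta=1/2$, and choose $0<\rho\le1$ with $(1+\rho)^3\le1+\epsilon$. Let $x\in\sigma$ have gaps $g$. For $\theta\in[1,1+\rho]^n$, let $x'\in\sigma$ have gaps $\theta\circ g$. There is an odd, increasing, piecewise linear bijection $h$ of $\mathbb R$, with slopes in $[1,1+\rho]$, such that $h(x_i)=x'_i$ for all $i$.

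Run the program on $x'$ with no errors. By accuracy, it returns $p(x')$. Now apply $h^{-1}$ to every value in this run. Negations and comparisons are preserved.

The number $h(a)+h(b)=h(a)-h(-b)$ is $a+b$ times a factor in $[1,1+\rho]$. Likewise $h(a)$ is $a$ times such a factor. So in the transformed run, each sum, product, quotient and constant is correct to within a factor $(1+\rho)^3$. It is therefore an $\epsilon$-run on $x$, and it returns $h^{-1}(p(x'))$. It follows that
$$|q(\theta\circ g)|\le\tfrac32(1+\rho)|q(g)|\le3|q(g)| .$$

The coefficients of the polynomial $\theta\mapsto q(\theta\circ g)$ are the terms of $q(g)$. On polynomials of bounded degree, the sum of the absolute coefficients and the maximum on a fixed cube are equivalent norms. The lemma follows. $\square$

### Proof of Lemma 2

Put $w=\log g$. First suppose that questions "is $\ell\cdot w\ge0$?", for integer vectors $\ell$, are answered correctly. We maintain a vector $u$, initially $w$, whose coordinates are known integer linear forms in $w$. Put $K=2^{n^2}(4N)^n$. While $u\ne0$, do the following.

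1. Find a coordinate of largest absolute value $U$. By bisection, find a rational vector $\rho$ within $1/(4NK)$ of $u/U$.
2. By the algorithm of Lenstra, Lenstra and Lovász (1982), find an integer $1\le k\le K$ and $v\in\mathbb Z^n$ with $\|k\rho-v\|_\infty\le1/(4N)$.
3. Replace $u$ by $u'=ku-Uv$.

We have $\|u'\|_\infty\le U/(2N)$. If $u_j\in\{0,\pm U\}$, then $u'_j$ is an integer multiple of $U$, and so is $0$. Hence there are at most $n$ rounds, and all integers have polynomially many bits.

If $b\in\mathbb Z^n$ and $\|b\|_1\le N$, then $b\cdot u$ has the sign of $b\cdot v$ when that is nonzero, and otherwise the sign of $b\cdot u'$. Let $v_1,\dots,v_r$ be the vectors found. Then $\bar w=\sum_iR^{r-i}v_i$ has the required signs, for an integer $R>2N\max_i\|v_i\|_\infty$.

The actual procedure first checks, by linear programming, whether the earlier answers determine the next one. If they do not, it writes $\ell=\ell^+-\ell^-$ with $\ell^\pm\ge0$, computes $g^{\ell^+}$ and $g^{\ell^-}$ by repeated squaring, and compares them. The answer can be wrong only if $|\ell\cdot w|=O(\|\ell\|_1\epsilon)$.

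Because of the check, the vectors that agree with all the answers form a nonempty convex cone. Its closure is defined by the non-strict forms of the tested inequalities, and $w$ violates each of these by at most $2^{\mathrm{poly}}\epsilon$. The distance to a nonempty polyhedron is at most $n$ times the largest violation times the largest subdeterminant of its integer constraint matrix (Schrijver, 1986, Theorem 10.5). So the cone contains a point $\tilde w$ within $2^{\mathrm{poly}}\epsilon$ of $w$. The procedure has behaved exactly as it would on $\tilde w$ with correct answers. $\square$

### Proof of Theorem 1

**Lemma 3:** Let a program of time $T$ be accurate for $p$ on $D$. Let $M$ be a real $n\times n$ matrix with $Mg\in D$ for all $g>0$. Then every dominant part of $q(g)=p(Mg)$ has a consistent circuit of size $T+O(n^2)$, which divides only if the program does.

If $M$ is the identity and the program uses the further operations of Theorem 2, the same holds with size $O(k^2T+n^2)$.

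**Proof:** Let $F$ be a face. The vectors $w$ that select exactly $F$ form a nonempty open subset of $V_F^\perp$. Choose one that is orthogonal to no integer vector outside $V_F$. Then $\alpha\mapsto w\cdot\alpha$ identifies the group of dimensions with a subgroup of $\mathbb R$.

Choose $c_1,\dots,c_n>0$ algebraically independent over the field generated by the entries of $M$, the coefficients of $p$, and all constants in the program and its operations. Put $g_i=c_it^{w_i}$. The inputs are then
$$x_i=\sum_\gamma X_{i\gamma}(c)\,t^\gamma,\qquad X_{i\gamma}(g)=\sum_{j:\,w_j=\gamma}M_{ij}g_j .$$
One consistent circuit of size $O(n^2)$ computes all the forms $X_{i\gamma}$, giving $X_{i\gamma}$ dimension $\gamma$.

Run the program, replacing each nonzero result by its leading term as $t\to\infty$. For large $t$, every comparison has a fixed outcome, and the rounding errors tend to $0$. Hence no division by zero occurs, and the output has the same leading term as $p(x)$. The coefficient of that term is $q_F(c)\ne0$.

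Each nonzero result is a single term $\Phi(c)t^\gamma$. For a product or quotient, $\Phi$ is the product or quotient of the leading coefficients of the operands. For a sum, $\Phi$ is the sum of the coefficients of $t^\gamma$ in the operands. In each case at most one gate obtains $\Phi$ from the $X_{i\gamma}$ and the earlier coefficients. Give this gate dimension $\gamma$. Only coefficients of equal powers of $t$ are added, so the circuit is consistent. It agrees with $q_F$ at $c$, and hence identically, by the choice of $c$.

If $M$ is the identity, every operand is a single term. The leading coefficient of a further operation is then a sum of at most $k$ products of equal dimension, which takes $O(k^2)$ gates. $\square$

Let $M$ express the inputs in terms of the gaps of a chamber. Lemma 3 then gives the lower bound on $T$. A circuit of size $s$ with division that computes a polynomial of degree at most $d$ can be replaced by a division-free circuit of size $O(d^2(s+n))$ (Strassen, 1973). This gives the lower bound on $T_\div$.

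**Lemma 4:** Let $A$ be a finite nonempty set of exponents. Any sequence of vectors $w$ has a subsequence with the following property. There are a face $F$ and decompositions $w=w'+w''$ such that

- $w'\perp V_F$, so that $e^{w'\cdot\alpha}$ has a common value $\mu$ for $\alpha\in F$;
- $e^{w''}$ converges coordinatewise to a positive vector $z$;
- $e^{w\cdot\alpha}/\mu$ tends to $z^\alpha$ for $\alpha\in F$, and to $0$ for $\alpha\in A\setminus F$.

**Proof:** Pass to a subsequence on which a fixed $\beta\in A$ maximizes $w\cdot\alpha$, and each $w\cdot(\beta-\alpha)$ converges in $[0,\infty]$. Let $F$ be the set of $\alpha$ for which the limit is finite. Let $w''$ be the orthogonal projection of $w$ onto the span of $F-\beta$. It converges, since its inner products with a spanning set converge.

The vector $w'=w-w''$ is constant on $F$, and $w'\cdot(\beta-\alpha)\to\infty$ for $\alpha\notin F$. So $F$ is a face, and the stated limits follow. $\square$

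**Proof of the upper bounds:** Procedure evaluate uses at most $n+1$ circuits. Its remaining work takes time $\mathrm{poly}(n,\log d)$. Without division, use circuits of size at most $H^*$.

With division, use the following circuit for $r=q_F$. The Hermite normal form gives a linear projection $\Pi$ of $\mathbb Z^n$ onto $\mathbb Z^n\cap V_F$ whose entries have $\mathrm{poly}(n,\log d)$ bits. Put $u_i=g^{\Pi e_i}$, where $e_i$ is the $i$th unit vector. Each $u_i$ has dimension $0$. The vector $\alpha-\Pi\alpha$ is the same for all $\alpha\in F$, so
$$r(g)=g^{\alpha-\Pi\alpha}\,r(u).$$
This gives a consistent circuit of size $L(r)+\mathrm{poly}(n,\log d)$ that divides only by monomials.

Zero gaps cause no difficulty. Setting variables to $0$ leaves either $0$ or a dominant part, and a dominant part of a dominant part is again a dominant part.

It remains to prove accuracy. Suppose that it fails. Then there is a sequence of inputs and $\epsilon$-runs, with $\epsilon\to0$, whose errors exceed $\eta|p(x)|$ for a fixed $\eta>0$. We may assume that all these runs follow the same branch. On this branch $q\ne0$.

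Let $g$ denote the computed gaps. By Lemma 1, $q(g)/p(x)\to1$. Apply Lemma 4 to $w=\log g$ and the exponents of $q$. Then $q(g)/\mu\to q_F(z)$, and this limit is nonzero by Lemma 1.

By Lemma 2, the exponents $\alpha_j$ are correct choices for vectors $\tilde w$ with $\tilde w-w\to0$. Eventually these vectors rank every element of $F$ above every other exponent. Hence $F_J=F$ for some $J$.

Let $i\le J$, with $F_i$ a face. Then $w'\perp V_{F_i}$. In the circuit for $q_{F_i}$, keep the rounding errors fixed and multiply the inputs coordinatewise by $e^{-w'}$. By consistency, this multiplies a node of dimension $\alpha$ by $e^{-w'\cdot\alpha}$. So $y_i/\mu$ is the rounded value of the circuit at $e^{w''}$. That value is continuous in the positive inputs and in the errors, and therefore
$$y_i/\mu\to q_{F_i}(z).$$
In particular $y_J/p(x)\to1$.

For $i<J$, the choice of $\alpha_{i+1}$ gives
$$|q_F(z)-q_{F_i}(z)|\le Cz^{\alpha_{i+1}}<2Cz^{\alpha_{i+1}} .$$
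So $y_J$ eventually passes its tests, and the returned value is $y_j$ for some $j\ge J$. If $j>J$, then $y_j$ has passed the test against $y_J$. Since $\alpha_{J+1}\notin F$, this gives $|y_j-y_J|/\mu\to0$. In either case $y_j/p(x)\to1$, a contradiction. $\square$

### Proof of Theorem 2

A perfect matching *respects* a vertex set $S$ if none of its edges has exactly one end in $S$. We identify a matching with its incidence vector.

**Lemma 5:** Let $G$ have $2N$ vertices, with $N>4$, and let $h\in\{1,2\}$. Let $r$ be a polynomial in the edge variables. Suppose that every monomial of $r$ has degree $h$ at every vertex, and that $x^{hM}$ occurs in $r$ for every perfect matching $M$.

Suppose also that some random perfect matching respects each fixed set $S$ with $N/4\le|S|\le N$ with probability at most $\rho$. Then $H(r)\ge1/\rho$.

**Proof:** Differences of exponents of $r$ have degree $0$ at each vertex. So in a consistent division-free circuit, all monomials occurring at a given gate have the same degree at each vertex. Associate with the gate the set $S$ of vertices at which this degree is positive.

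Given $M$, walk down from the output, carrying a monomial that occurs at the current node and divides $x^{hM}$. Start with $x^{hM}$ itself. At an addition, move to an operand in which the monomial occurs. At a multiplication, the monomial is a product of monomials occurring in the operands; move to one of larger degree.

Stop when the degree first becomes at most $N/2$. It then exceeds $N/4$, so we are at a gate. The monomial involves between $N/8$ and $N/2$ edges of $M$, and their ends form the set $S$ of that gate. Thus every $M$ respects the set of some gate with $N/4\le|S|\le N$. The union bound completes the proof. $\square$

**Proof of (a):** Start from the tiling in which all dominoes are horizontal. Call a rectangle of two rows and four columns a *window* if it is a union of four of these dominoes. Mark each window independently with probability $1/2$. Retile, uniformly and independently, each marked window that overlaps no other marked window.

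Every pair of adjacent squares lies in a window and belongs to one of its five tilings. So each pair is used with probability at least an absolute constant $c>0$. Whether it is used depends only on random choices within a bounded distance.

A set containing between one eighth and one half of the squares has $\Omega(m)$ boundary pairs, by the isoperimetric inequality for the grid. Among these choose $\Omega(m)$ that are far enough apart to be independent. The set is respected with probability at most $(1-c)^{\Omega(m)}$.

Lemma 5 gives $H(\mathrm{Dom}_m)=2^{\Omega(m)}$. Lemma 3, with the identity matrix, gives the lower bound. $\square$

For (b) we need a way to make an arbitrary polynomial accurately computable while keeping the shape of its Newton polytope.

**Lemma 6:** Let $f\neq0$ be a real polynomial in $n$ variables, of degree at most $d$, with exponent set $A$. There are positive integer vectors $c_0,\dots,c_n$, with $\mathrm{poly}(n,\log d)$ bits, and a constant $\kappa$, such that
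$$p(x)=\sum_{k=0}^nf(c_k\circ x)^2\quad\text{satisfies}\quad\max_{\alpha\in A}x^{2\alpha}\le\kappa\,p(x)\quad\text{on }\mathbb R^n .$$
Consequently term-by-term summation is accurate on $\mathbb R^n$ for both $p$ and $p+f^2$.

**Proof:** Call $(c_0,\dots,c_n)$ *bad* for a face $F$ if the $n+1$ polynomials $f_F(c_k\circ z)$ have a common complex zero $z$ with no zero coordinate. For each such $z$, the vectors $c_k$ are confined to hypersurfaces. So the pairs $(z,c)$ form a set of dimension at most
$$n+(n+1)(n-1)<n(n+1).$$
By Bézout's inequality, its closure has degree at most $(2d)^{n+1}$. Projection does not increase degree, and a proper subvariety lies in a hypersurface of no greater degree (Heintz, 1983).

There are at most $(d+1)^{n(n+1)}$ faces, since a face is determined by at most $n+1$ exponents. So all bad tuples are zeros of one nonzero polynomial of degree $K\le2^{\mathrm{poly}(n,\log d)}$. Some tuple with entries in $\{1,\dots,K+1\}$ is therefore bad for no face. Fix it.

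By continuity, it suffices to prove the inequality at points with no zero coordinate. Suppose that $p(x)/\max_\alpha x^{2\alpha}\to0$ along a sequence of such points. We may assume that the sign vector $\tau$ of $x$ is fixed. Apply Lemma 4 to $\log|x|$. The ratio $\max_\alpha|x^\alpha|/\mu$ has a positive finite limit, and
$$f(c_k\circ x)/\mu\to f_F(c_k\circ\tau\circ z).$$
All these limits must vanish. So the tuple is bad, a contradiction.

Finally, every monomial of $p$ or $p+f^2$ has the form $x^{\alpha+\beta}$ with $\alpha,\beta\in A$. Its absolute value is at most $\kappa p(x)$, which proves the last assertion. $\square$

**Proof of (b):** Fix a large constant $\Delta$. For infinitely many $N$ there is a simple $\Delta$-regular bipartite graph, with $N$ vertices on each side, whose biadjacency matrix has second singular value at most $\Delta/2$ (Hoory, Linial and Wigderson, 2006). Put $n=\Delta N$. Replace the nonzero entries of this matrix by distinct variables, and let $f$ be the determinant. Let $p$ be given by Lemma 6.

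By Mahajan and Vinay (1997), $p$ has an integer circuit of polynomial size and formal degree. It has at most $3^n$ terms, whose coefficients have polynomially many bits. So term-by-term summation is an accurate program of time $2^{O(n)}$, and it needs no constants.

Every monomial of $p$ has degree $2$ at each vertex. The coefficient of $x^{2M}$ is $\sum_kc_k^{2M}>0$. We apply Lemma 5 to a uniformly random perfect matching.

A set that is respected has the same number $s$ of vertices on each side, and we need only consider $N/8\le s\le N/2$. By the expander mixing lemma, at least
$$\frac\Delta2\cdot\frac{s(N-s)}N\ge\frac{\Delta N}{20}$$
edges leave the set. Delete them. The degrees $d_i$ on one side now average at most $0.95\Delta$.

We use two bounds on permanents (van Lint and Wilson, 2001). If no $d_i$ is zero, Brègman's theorem bounds the number of remaining perfect matchings by
$$\prod_i(d_i!)^{1/d_i}\le\prod_i\bigl(d_i/e+o(\Delta)\bigr)\le(0.96\Delta/e)^N ,$$
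where the last step uses the inequality of arithmetic and geometric means. By the van der Waerden bound of Egorychev and Falikman, the original graph has at least $\Delta^NN!/N^N\ge(\Delta/e)^N$ perfect matchings.

So $\rho\le0.96^N$, and $H(p)=2^{\Omega(n)}$. Lemma 3 gives the lower bound. $\square$

The assertion about further operations follows from the second part of Lemma 3. For the assertion about division, note that the Newton polytope in each example is defined by nonnegativity and the degree equations, by Birkhoff's theorem. Also $\hat p$ is at most a constant multiple of $p$ on the domain. So Theorem 3, proved next, gives accurate programs of polynomial time.

### Proof of Theorem 3

Let $P$ be the Newton polytope. Absorb the signs of the inputs into the circuit. If some inputs are zero, intersect $P$ with the corresponding coordinate hyperplanes. The result is either empty, in which case we return $0$, or it is the Newton polytope of the remaining polynomial. We may therefore assume that $x>0$.

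A program cannot take roots, so the scale factors must be monomials with integer exponents. The next lemma provides them. Its subdivision step is a quantitative form of the usual reduction of a rational cone to unimodular cones (Fulton, 1993).

**Lemma 7:** In polynomial time, any $\epsilon$-run can find a vertex $\alpha^*$ of $P$ and integer vectors $b_i,\lambda_i$, for $i=1,\dots,m$ with $m\le2n$, such that

i. $\|b_i\|_\infty\le nW$, and $b_i\cdot(\alpha^*-\alpha)\ge0$ for all $\alpha\in P$;

ii. for some $\tilde w$ within $2^{\mathrm{poly}}\epsilon$ of $\log x$, we have $\lambda_i\cdot\tilde w\ge0$ and $\tilde w=\sum_i(\lambda_i\cdot\tilde w)\,b_i$.

**Proof:** Let $\bar w$ and $\tilde w$ come from locate$(x,N)$, where $N$ is specified below. Maximize $\bar w\cdot\alpha$ over $P$. The ellipsoid method finds, in polynomial time, an optimal vertex $\alpha^*$ and a basic dual solution that uses inequalities supplied by the routine (Grötschel, Lovász and Schrijver, 1988, Section 6.5). Thus $\bar w$ is a nonnegative combination of linearly independent normals $a_1,\dots,a_k$, each of which is maximized at $\alpha^*$.

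Let $\Lambda$ be the lattice of integer vectors in their span. We maintain independent vectors $u_1,\dots,u_k\in\Lambda$ in the cone of the $a_j$, with $\bar w=\sum\mu_iu_i$ and $\mu_i\ge0$. Initially $u_i=a_i$, and these generate a sublattice of index at most $(nW)^n$.

Suppose that the index exceeds $1$. Find a vector $\sum\phi_iu_i$ of $\Lambda$ outside the sublattice, and let $h\ge2$ be its order modulo the sublattice. Put $\tau=1/(3n)$. Call $(i,j)$ *bad* if the fractional part $\{j\phi_i\}$ is at least $1-\tau$.

As $j$ runs through $0,\dots,h-1$, the values $\{j\phi_i\}$ are equidistributed on a finite subgroup of $\mathbb R/\mathbb Z$. So there are at most $k\tau h<h-1$ bad pairs, and some $j\in\{1,\dots,h-1\}$ belongs to none.

Such a $j$ can be found by bisection, always keeping an interval that has fewer bad pairs than elements. The number of bad pairs in an interval is
$$\sum_{i,j}\bigl(\lfloor j\phi_i+\tau\rfloor-\lfloor j\phi_i\rfloor\bigr),$$
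and these sums are computable in polynomial time by the Euclidean algorithm.

Put $\theta_i=\{j\phi_i\}$ and $u=\sum\theta_iu_i$. This is a nonzero vector of $\Lambda$. Among the indices with $\theta_i>0$, choose one minimizing $\mu_i/\theta_i$, and replace $u_i$ by $u$. The vector $\bar w$ remains a nonnegative combination. The index is multiplied by $\theta_i<1-\tau$, and the largest norm grows by at most a factor $n$.

After $O(n^2\log(2nW))$ such steps, the $u_i$ form a basis of $\Lambda$. Extend it to a basis of $\mathbb Z^n$, and let $\ell_1,\dots,\ell_n$ be the dual basis. The bit lengths of the $\ell_i$ are bounded by a polynomial in $n$ and $\log W$ that does not depend on $\bar w$. We can therefore choose $N$ in advance to exceed every $\|\ell_i\|_1$.

By Lemma 2, $\ell_i\cdot\tilde w\ge0$ for $i\le k$, and $\ell_i\cdot\tilde w=0$ for $i>k$. Hence
$$\tilde w=\sum_{i\le k}(\ell_i\cdot\tilde w)\,u_i .$$

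Finally write $u_i=\sum_j\nu_{ij}a_j$ with $\nu_{ij}\ge0$, and put $r_i=\sum_j\{\nu_{ij}\}a_j$. This is an integer vector of norm at most $nW$, and it is maximized at $\alpha^*$. We have
$$\tilde w=\sum_j\Bigl(\sum_i\lfloor\nu_{ij}\rfloor\,\ell_i\cdot\tilde w\Bigr)a_j+\sum_i(\ell_i\cdot\tilde w)\,r_i ,$$
which is the required decomposition. $\square$

**Proof of Theorem 3:** Let $t$ be the vector actually computed in procedure rescale, by repeated squaring. Then $\log t_i$ is within $2^{\mathrm{poly}}\epsilon$ of $-\lambda_i\cdot\tilde w$. For $B$ large enough, Lemma 7 gives
$$0<t_i\le2,\qquad\|\log X(t)-\log x\|_\infty\le2^{\mathrm{poly}}\epsilon .$$
Consequently
$$|p(X(t))-p(x)|\le2^{\mathrm{poly}}\epsilon\,\hat p(x). \tag{1}$$

By part (i) of Lemma 7,
$$Q(u)=\frac{p(X(u))}{X(u)^{\alpha^*}}=\sum_\alpha c_\alpha\prod_iu_i^{\,b_i\cdot(\alpha^*-\alpha)}$$
is a polynomial of total degree at most $2n\cdot nW\cdot2d=E$. Its difference of order $E+1$ along the direction $\mathbf 1=(1,\dots,1)$ vanishes, so
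$$Q(t)=\sum_{k=1}^{E+1}(-1)^{k+1}\binom{E+1}{k}\,Q(t+k\mathbf 1). \tag{2}$$

The coordinates of $t+k\mathbf 1$ lie in $[1,E+3]$. So the coordinates of $X(t+k\mathbf 1)$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$, and they are computed with relative error at most $2^{\mathrm{poly}}\epsilon$.

Expand the given circuit without collecting terms. This yields at most $2^{O(sd)}$ products, each with at most $d$ input factors and $O(sd)$ rounding factors. Hence every $Q(t+k\mathbf 1)$ has size at most $2^{\mathrm{poly}}$ and is computed with absolute error at most $2^{\mathrm{poly}}\epsilon$. By (2), the same is true of $Q(t)$.

The output therefore differs from $p(X(t))$ by at most $2^{\mathrm{poly}}\epsilon\,X(t)^{\alpha^*}$. Since $\alpha^*$ is a vertex of $P$, its coefficient in $p$ is a nonzero integer. So $X(t)^{\alpha^*}\le2x^{\alpha^*}\le2\hat p(x)$. Together with (1), this proves the error bound. Every step takes polynomial time. $\square$

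### Proof of Theorem 4

Assume (ii). Each $p^\sigma$ has a circuit of size $s+O(n)$, so $L^*\le\mathrm{poly}(n,s,d)$. Theorem 1 gives (i).

Assume (i). Let $f$ have size $s$ and degree at most $d$, and let $r$ be the dominant part selected by a vector $w$. Take $p$ from Lemma 6. Both $p$ and $p+f^2$ have accurate programs on $\mathbb R^n$, degree at most $2d$, and circuits of size $O(n(s+n))$. So both have accurate programs with division of polynomial time.

Their dominant parts selected by $w$ are
$$R=\sum_kr(c_k\circ x)^2\qquad\text{and}\qquad R+r^2 ,$$
since these sums of squares are nonzero. By Lemma 3 and Strassen's theorem, both have division-free circuits of polynomial size. Hence so does $r^2$. Every factor of a polynomial has a circuit of size polynomial in the circuit size, degree and number of variables of that polynomial (Kaltofen, 1989). So $r$ has such a circuit, which proves (ii). $\square$

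## References

Davis, E. (1999). Order of magnitude comparisons of distance. *Journal of Artificial Intelligence Research*, 10, 1–38.

Demmel, J. (2002). The complexity of accurate floating point computation. In *Proceedings of the International Congress of Mathematicians*, Vol. III. arXiv:math/0305004.

Demmel, J., Dumitriu, I., and Holtz, O. (2006). Toward accurate polynomial evaluation in rounded arithmetic. In *Foundations of Computational Mathematics, Santander 2005*. Cambridge University Press. arXiv:math/0508350.

Demmel, J., Dumitriu, I., Holtz, O., and Koev, P. (2008). Accurate and efficient expression evaluation and linear algebra. *Acta Numerica*, 17, 87–145.

Fomin, S., Grigoriev, D., and Koshevoy, G. (2016). Subtraction-free complexity, cluster transformations, and spanning trees. *Foundations of Computational Mathematics*, 16, 1–31.

Frank, A. and Tardos, É. (1987). An application of simultaneous diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 49–65.

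Fulton, W. (1993). *Introduction to Toric Varieties.* Princeton University Press.

Grochow, J., Mulmuley, K., and Qiao, Y. (2016). Boundaries of VP and VNP. In *Proceedings of ICALP 2016*.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization.* Springer.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 239–277.

Hoory, S., Linial, N., and Wigderson, A. (2006). Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 439–561.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29, 874–897.

Kaltofen, E. (1989). Factorization of polynomials given by straight-line programs. In S. Micali (Ed.), *Randomness and Computation.* JAI Press. 375–412.

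Kasteleyn, P. (1961). The statistics of dimers on a lattice. *Physica*, 27, 1209–1225.

Lenstra, A., Lenstra, H., and Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 515–534.

Mahajan, M., Subramanya, P., and Vinay, V. (2004). The combinatorial approach yields an NC algorithm for computing Pfaffians. *Discrete Applied Mathematics*, 143, 1–16.

Mahajan, M. and Vinay, V. (1997). Determinant: combinatorics, algorithms, and complexity. *Chicago Journal of Theoretical Computer Science*, Article 5.

Schrijver, A. (1986). *Theory of Linear and Integer Programming.* Wiley.

Schrijver, A. (2003). *Combinatorial Optimization: Polyhedra and Efficiency.* Springer.

Strassen, V. (1973). Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 184–202.

Straszak, D. and Vishnoi, N. (2019). Maximum entropy distributions: bit complexity and stability. In *Proceedings of COLT 2019*.

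Tesler, G. (2000). Matchings in graphs on non-orientable surfaces. *Journal of Combinatorial Theory, Series B*, 78, 198–231.

Valiant, L. (1980). Negation can be exponentially powerful. *Theoretical Computer Science*, 12, 303–314.

van Lint, J. and Wilson, R. (2001). *A Course in Combinatorics*, 2nd edition. Cambridge University Press.
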